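# A Short Proof of the Regret Bound for Deferred Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical Bayesian optimization, several Gaussian process models can each propose a point, and the medoid of the proposals is then evaluated. Margraf et al. (2026) showed that the regret of this rule depends only on the misspecification of an accurate majority of the models. We give a simpler proof. One chain of inequalities shows both that the accurate proposals are close together and that each has small regret. An exchange of an outlier for its nearest accurate proposal shows that no outlier is a medoid. The required Gaussian process estimates are proved as well, with Ville's inequality as the only cited result. The argument also recovers the known bounds for mean aggregation and for distinct kernels, and it shows that the pointwise median of the acquisition functions attains the medoid's bound without any geometric assumption.

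## 1 Introduction

Bayesian optimization (BO) minimizes a costly function by fitting a surrogate, usually a Gaussian process (GP), and evaluating the maximizer of an acquisition function (AF). Hierarchical BO keeps $M$ surrogates, whose advice must be combined into one query. Averaging lets a single poor model spoil that query. Margraf et al. [1] therefore maximize each AF separately and evaluate the medoid of the $M$ maximizers. Their main result [1, Theorem 2] bounds the regret in terms of the misspecification level $\rho$ of an accurate majority.

Their proof has three stages. It first places the accurate proposals near the maximizer of an oracle AF. It then places the medoid in a larger ball around that maximizer, by contradiction. Finally, it builds confidence intervals for the individual models and runs a separate regret analysis for the selected one. The underlying GP estimates are imported from earlier work.

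We observe that the first and third stages are parts of the same inequality, and that the medoid need not be located at all. Our **contributions** are:

- We prove [1, Theorem 2], for the same algorithm and under the same assumption, from the chain (6) and a short exchange argument (Proposition 1).
- We make the proof self-contained. The bias and confidence bounds follow from one variance identity and one likelihood ratio.
- We obtain the other two regret theorems of [1] from the same steps, together with a bound for the pointwise median.

## 2 Hierarchical Bayesian Optimization

The objective is $f:\mathcal X\to\mathbb R$, where $\mathcal X\subset\mathbb R^d$. It has a minimizer $x^\star$, and the regret of queries $x_1,\dots,x_T$ is $R_T=\sum_{t\le T}(f(x_t)-f(x^\star))$. As in [1], all maximizers used below are assumed to exist.

For a filtration $(\mathcal P_t)$, the query $x_t$ is $\mathcal P_{t-1}$-measurable. The noise $\xi_t$ is $\mathcal P_t$-measurable and, for some $\nu>0$, satisfies $\mathbb E[e^{\theta\xi_t}\mid\mathcal P_{t-1}]\le e^{\theta^2\nu^2/2}$ for all $\theta\in\mathbb R$. This includes Gaussian noise.

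Let $k$ be a kernel with $k(x,x)\le1$, and let $\mathcal F_k(B)$ be the ball of radius $B$ in its reproducing kernel Hilbert space (RKHS). Fix $\lambda>0$ and $\delta\in(0,1)$. Write $K_t=[k(x_s,x_{s'})]_{s,s'\le t}$ and $\mathbf k_t(x)=[k(x_s,x)]_{s\le t}$. The posterior mean for a data vector $v\in\mathbb R^t$ and the posterior variance are

$$\mu_t[v](x)=\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}v,\qquad \sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}\mathbf k_t(x).$$

Note that $\mu_t[v]$ is linear in $v$ and that $\sigma_t\le1$. Taking Schur complements gives

$$\ell_t:=\ln\det(I+K_t/\lambda)=\sum_{s\le t}\ln\big(1+\sigma_{s-1}^2(x_s)/\lambda\big).$$

The maximum information gain $\gamma_T$ is the supremum of $\ell_T/2$ over all query sequences. Since $\ln(1+u/\lambda)\ge u/(1+\lambda)$ on $[0,1]$, we have, as in [2],

$$\sum_{t\le T}\sigma_{t-1}^2(x_t)\le2(1+\lambda)\gamma_T. \tag{1}$$

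The exploration parameter of [1] is the nondecreasing sequence

$$\beta_t=B+\nu\sqrt{\big(2\ln(1/\delta)+\ell_{t-1}\big)/\lambda}. \tag{2}$$

## 3 Related Work

Regret analysis through confidence bounds and information gain goes back to Srinivas et al. [2]. The width (2) is due to Abbasi-Yadkori [3], with related proofs by Chowdhury and Gopalan [4] and Whitehouse et al. [5]. Our derivation of it combines known ideas: likelihood ratios as in Neiswanger and Ramdas [6], the finite-dimensional Gaussian mixtures of Flynn et al. [7] and Flynn and Reeb [8], and the classical decomposition of the posterior variance used by Vakili et al. [9]. We claim no novelty for these single-model estimates.

A second group of papers allows errors in the model or in the optimization. Bogunovic and Krause [10] introduced the enlarged AF used below for misspecified GPs, and their Lemma 2 corresponds to our Lemma 1(a). Maran and Szepesvári [11] give sharper misspecification guarantees under further assumptions. Kim et al. [12] study inexact maximization of the AF, which is close to how we view an accurate model's proposal. These works analyze one surrogate at a time.

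That medians tolerate a corrupted minority is a classical principle [13]. Minsker [14] bounds the distance from the geometric median to the center of a majority cluster. Vukovic and Jakovetic [15, Lemma 1] do so for the medoid, by essentially the computation found in [1]. Both medoid proofs compare with an arbitrary point of the cluster and route each distance through the center. Comparing with the *nearest* point of the cluster avoids these estimates.

The closest work is [1], which contains the only earlier proof of the theorem known to us. The band (3) is its inequality (31), where it serves to cluster the accurate proposals. We keep that use and let the band carry the regret analysis too.

## 4 Misspecified Hierarchical GP-UCB

We adopt the biased-observation model of [1]. The objective lies in $\mathcal F_k(B)$. Model $j\in\{1,\dots,M\}$ receives the values $f(x_s)+b_j(x_s)+\xi_s$, where $\|b_j\|_\infty\le\varepsilon_j$ and $\varepsilon_j$ is known. An oracle receives $f(x_s)+\xi_s$. Appendix A.3 covers the alternative formulation in which $f$ is only close to $\mathcal F_k(B)$.

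At round $t$, let $\mu^j$ and $\mu^*$ be the posterior means of model $j$ and of the oracle, based on $t-1$ observations. With $\sigma=\sigma_{t-1}$ and $\tau_t=\sqrt{t/\lambda}$, their AFs are

$$\alpha_j=-\mu^j+(\beta_t+\varepsilon_j\tau_t)\sigma,\qquad \alpha^*=-\mu^*+\beta_t\sigma.$$

Write $g(X_t)=[g(x_s)]_{s\le t}$ and $\xi_{1:t}=[\xi_s]_{s\le t}$. Appendix A.1 proves the following estimates.

**Lemma 1** (Bias and noise).

*(a) For all $t$, $x$ and $v\in\mathbb R^t$, we have $|\mu_t[v](x)|\le\|v\|_2\,\sigma_t(x)/\sqrt\lambda$.*

*(b) On an event $\mathcal E$ of probability at least $1-\delta$, for all $t\ge0$, $x\in\mathcal X$ and $g\in\mathcal F_k(B)$,*

$$\big|\mu_t[g(X_t)+\xi_{1:t}](x)-g(x)\big|\le\beta_{t+1}\sigma_t(x).$$

**Definition 1** (Band). *A function $A:\mathcal X\to\mathbb R$ lies in the $\varepsilon$-band at round $t$ if*

$$\alpha^*\le A\le\alpha^*+2\varepsilon\tau_t\sigma. \tag{3}$$

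Applying Lemma 1(a) to $v=b_j(X_{t-1})$ gives $|\mu^j-\mu^*|\le\varepsilon_j\tau_t\sigma$. Hence **$\alpha_j$ lies in the $\varepsilon_j$-band**.

**Theorem 1** (Regret within a band). *Suppose that each query $x_t$, $t\le T$, maximizes some function in the $\varepsilon$-band at round $t$. Then, on $\mathcal E$,*

$$R_T\le2(\beta_T+\varepsilon\tau_T)\sqrt{2(1+\lambda)\gamma_TT}. \tag{4}$$

*In particular, with a constant depending only on $\lambda$ and $\nu$,*

$$R_T=O\Big(B\sqrt{\gamma_TT}+\sqrt{(\ln(1/\delta)+\gamma_T)\gamma_TT}+\varepsilon T\sqrt{\gamma_T}\Big). \tag{5}$$

The proof rests on one chain. If $z$ maximizes a function $A$ in the $\varepsilon$-band, then for every $x\in\mathcal X$,

$$-f(x)\overset{\mathcal E}{\le}\alpha^*(x)\le A(z)\le\alpha^*(z)+2\varepsilon\tau_t\sigma(z)\overset{\mathcal E}{\le}-f(z)+2(\beta_t+\varepsilon\tau_t)\sigma(z). \tag{6}$$

The two inner inequalities always hold, by (3) and $A(x)\le A(z)$. The two outer ones hold on $\mathcal E$, where $|\mu^*-f|\le\beta_t\sigma$. The ends of the chain bound the regret of $z$, and Appendix A.1 sums this over the rounds. The inner part says that $z$ nearly maximizes $\alpha^*$, which we use in Section 5.2.

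## 5 Deferred Aggregation

From now on, $G\subseteq\{1,\dots,M\}$ is a set of *accurate* models, meaning that $\varepsilon_i\le\rho$ for $i\in G$. The other models are *outliers*. We write $n=|G|$ and $m=M-n$, and assume $n>m$. By Theorem 1, analyzing an aggregation rule amounts to finding a band for it.

### 5.1 Acquisition Level Aggregation

Let $\varepsilon_{\rm avg}=M^{-1}\sum_j\varepsilon_j$. Averaging (3) places $M^{-1}\sum_j\alpha_j$ in the $\varepsilon_{\rm avg}$-band. Mean aggregation therefore satisfies (5) with $\varepsilon=\varepsilon_{\rm avg}$, which is [1, Theorem 1].

Next, an interval containing more than half of a list of numbers contains every median of that list. The pointwise median of the $\alpha_j$ thus lies in the $\rho$-band, which proves the following.

**Corollary 1** (Pointwise median). *If each $x_t$ maximizes $x\mapsto\operatorname{median}_j\alpha_j(x)$, then (4) and (5) hold with $\varepsilon=\rho$, with probability at least $1-\delta$.*

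Median aggregation is evaluated empirically in [1], without a regret bound.

### 5.2 Decision Level Aggregation

At round $t$, model $j$ proposes $z_j\in\arg\max\alpha_j$. The *medoid rule* evaluates

$$x_t\in\mathop{\arg\min}_{z\in\{z_1,\dots,z_M\}}S(z),\qquad S(z)=\sum_{j=1}^M\|z-z_j\|_2.$$

Let $x^\dagger$ maximize $\alpha^*$. The following is Assumption 1 of [1], with its radius written out.

**Assumption 1.** *At each round $t\le T$ there are $\kappa>0$ and a neighborhood $\mathcal N$ of $x^\dagger$ in $\mathcal X$ such that, with $r=2\sqrt{\rho\tau_t/\kappa}$:*

1. *$\alpha^*(x)\le\alpha^*(x^\dagger)-\frac\kappa2\|x-x^\dagger\|_2^2$ for all $x\in\mathcal N$;*
2. *$z_j\in\mathcal N$ if and only if $j\in G$;*
3. *$\mathcal N$ contains every $x\in\mathcal X$ with $\|x-x^\dagger\|_2\le\frac{3n+m}{n-m}\,r$.*

**Proposition 1** (Exchange). *Let $r\ge0$. Suppose that every accurate proposal is within distance $r$ of $x^\dagger$, and that every outlier proposal is farther than $\frac{3n-m}{n-m}\,r$ from $x^\dagger$. Then every medoid is an accurate proposal.*

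The reason is that replacing an outlier by its nearest accurate proposal strictly decreases $S$.

**Theorem 2** (Regret of the medoid rule; [1, Theorem 2]). *Under Assumption 1, with probability at least $1-\delta$, the medoid rule satisfies (4) with $\varepsilon=\rho$. In particular,*

$$R_T=O\Big(B\sqrt{\gamma_TT}+\sqrt{(\ln(1/\delta)+\gamma_T)\gamma_TT}+\rho T\sqrt{\gamma_T}\Big).$$

Assumption 1 and the inner part of (6) give the hypotheses of Proposition 1. The medoid therefore maximizes a function in the $\rho$-band, and Theorem 1 applies. Both proofs are in Appendix A.2.

**Remark 1.** The proof needs Part 3 of Assumption 1 only with $3n-m$ in place of $3n+m$. It also gives $\|x_t-x^\dagger\|_2\le r$, so the localization in [1, Proposition 1] follows as a consequence.

## 6 Conclusion and Future Work

The regret bound for deferred aggregation follows from two facts: the AFs of accurate models lie in a narrow band above the oracle AF, and a distant outlier loses to its nearest accurate proposal. The first fact alone handles the mean and the pointwise median. It would be useful to find a rule that sees only the proposals and attains the same bound under a weaker separation condition.

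**Limitations.** As in [1], the kernels are fixed over time and the levels $\varepsilon_j$ are known. Corollary 1 requires a shared kernel, and it does not predict which rule performs better in practice.

## A Proofs

Appendices A.1 and A.2 complete the proof of Theorem 2. Appendices A.3 and A.4 treat the other settings of [1].

### A.1 Misspecified Hierarchical Gaussian Process Optimization

We use Ville's inequality [16]: a nonnegative supermartingale with $L_0=1$ satisfies $\mathbb P(\sup_tL_t\ge1/\delta)\le\delta$.

*Proof of Lemma 1.*

*Step 1: The variance identity.* Fix $t$ and $x$; for $t=0$ all vectors are empty. Put $a=(K_t+\lambda I)^{-1}\mathbf k_t(x)$ and $u=k(x,\cdot)-\sum_sa_sk(x_s,\cdot)$. Expanding the RKHS norm gives

$$\|u\|_k^2+\lambda\|a\|_2^2=k(x,x)-2a^\top\mathbf k_t(x)+a^\top(K_t+\lambda I)a=\sigma_t^2(x). \tag{7}$$

Since $\mu_t[v](x)=a^\top v$, part (a) follows by Cauchy–Schwarz.

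Every $h$ in the RKHS satisfies $h(x)=\langle h,u\rangle_k+a^\top h(X_t)$. Taking $h=g$ gives

$$\big|\mu_t[g(X_t)](x)-g(x)\big|\le B\sigma_t(x).$$

Now take $h=\mu_t[\xi_{1:t}]=\sum_sc_sk(x_s,\cdot)$, where $c=(K_t+\lambda I)^{-1}\xi_{1:t}$. By Cauchy–Schwarz and (7),

$$\mu_t[\xi_{1:t}](x)^2\le\sigma_t^2(x)\Big(c^\top K_tc+\frac{\|K_tc\|_2^2}{\lambda}\Big)=\sigma_t^2(x)\,\frac{q_t}{\lambda},$$

where $q_t:=\xi_{1:t}^\top K_t(K_t+\lambda I)^{-1}\xi_{1:t}$. For (b), it remains to show that, with probability at least $1-\delta$,

$$q_t\le\nu^2\big(2\ln(1/\delta)+\ell_t\big)\quad\text{for all }t. \tag{8}$$

*Step 2: A likelihood ratio.* Let $p_\Sigma$ be the density of $N(0,\Sigma)$, and put $\zeta=\xi_{1:t}/\nu$. Define

$$L_t:=\frac{p_{I+K_t/\lambda}(\zeta)}{p_I(\zeta)}=\exp\Big(\frac{q_t}{2\nu^2}-\frac{\ell_t}2\Big),\qquad L_0=1.$$

The law $N(0,I+K_t/\lambda)$ is the convolution of $N(0,I)$ with $\pi_t:=N(0,K_t/\lambda)$. Hence

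$$L_t=\int\prod_{s\le t}e^{w_s\zeta_s-w_s^2/2}\,\pi_t(dw).$$

Condition on $\mathcal P_{t-1}$. This fixes $\pi_t$ and the first $t-1$ factors, and the last factor has conditional mean at most one. The first $t-1$ coordinates of $\pi_t$ have law $\pi_{t-1}$, so Tonelli's theorem gives $\mathbb E[L_t\mid\mathcal P_{t-1}]\le L_{t-1}$. Ville's inequality now yields (8), which we take as the event $\mathcal E$. ∎

*Proof of Theorem 1.* On $\mathcal E$, the chain (6) with $x=x^\star$ and $z=x_t$ gives

$$f(x_t)-f(x^\star)\le2(\beta_T+\varepsilon\tau_T)\,\sigma_{t-1}(x_t).$$

Summing over $t$ and applying Cauchy–Schwarz and (1) proves (4). Substituting $\ell_{T-1}\le2\gamma_T$ into (2) gives (5). ∎

### A.2 Decision-Level Aggregation

*Proof of Proposition 1.* Let $z$ be an outlier proposal and $y$ an accurate proposal nearest to it. Their distance $D$ satisfies

$$D>\frac{3n-m}{n-m}\,r-r=\frac{2nr}{n-m}.$$

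Move from $z$ to $y$. Each of the $n$ distances to accurate proposals goes from at least $D$ to at most $2r$. Each of the other $m$ distances grows by at most $D$. Therefore

$$S(z)-S(y)\ge n(D-2r)-mD>0,$$

and $z$ is not a medoid. ∎

*Proof of Theorem 2.* Fix a round and $i\in G$. The function $\alpha_i$ lies in the $\rho$-band. By Parts 1 and 2 of Assumption 1, the inner part of (6), and $\sigma\le1$,

$$\tfrac\kappa2\|z_i-x^\dagger\|_2^2\le\alpha^*(x^\dagger)-\alpha^*(z_i)\le2\rho\tau_t.$$

Thus $\|z_i-x^\dagger\|_2\le r$. By Parts 2 and 3, every outlier proposal is farther than $\frac{3n+m}{n-m}r$ from $x^\dagger$. Proposition 1 shows that $x_t$ maximizes $\alpha_j$ for some $j\in G$, so Theorem 1 applies with $\varepsilon=\rho$. ∎

### A.3 Objectives Outside the RKHS

Equation (5) of [1] can also be read as follows. All models and the oracle receive $f(x_s)+\xi_s$. The objective need not lie in $\mathcal F_k(B)$, but $\|f-g_j\|_\infty\le\varepsilon_j$ for some $g_j\in\mathcal F_k(B)$. Theorem 2 holds in this formulation too.

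The proof that $x_t=z_j$ for some $j\in G$ did not use $f\in\mathcal F_k(B)$, so it applies with all $b_j=0$. The data of the selected model $j$ are noisy evaluations of $g_j$ with bias $f-g_j$. We may therefore apply (6) with $g_j$ and its oracle in place of $f$ and its oracle. Passing back from $g_j$ to $f$ costs at most $2\rho$, so on $\mathcal E$,

$$f(x_t)-f(x^\star)\le2(\beta_t+\rho\tau_t)\,\sigma_{t-1}(x_t)+2\rho. \tag{9}$$

The event $\mathcal E$ is the same for all $g_j$. Summing gives (4) with $\varepsilon=\rho$ and an extra term $2\rho T$. For any fixed nonzero kernel this term is $O(\rho T\sqrt{\gamma_T})$, because $\gamma_T\ge\gamma_1>0$.

### A.4 Extension to Distinct Kernels

Now give model $j$ its own fixed kernel $k_j$, with $k_j(x,x)\le1$. All models receive $f(x_s)+\xi_s$, and $\|f-g_j\|_\infty\le\varepsilon_j$ for some $g_j\in\mathcal F_{k_j}(B)$. Model $j$ forms $\alpha_j$ from its own posterior mean, its own standard deviation $\sigma^j_{t-1}$, and the parameter $\beta_t^j$ given by (2) for $k_j$ and $\delta/M$. The oracle AF $\alpha^*$ uses a correctly specified kernel. The hypotheses below are those of [1, Assumption 2].

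**Theorem 3** (Distinct kernels; [1, Theorem 3]). *Suppose that $\|\alpha_i-\alpha^*\|_\infty\le\Delta$ for all $i\in G$ and $t\le T$, and that Assumption 1 holds with $r=2\sqrt{\Delta/\kappa}$. Put $\gamma=\max_{i\in G}\gamma_T(k_i)$. Then, with probability at least $1-\delta$, the medoid rule satisfies*

$$R_T=O\Big(\sqrt n\,\Big(B\sqrt{\gamma T}+\sqrt{(\ln(M/\delta)+\gamma)\gamma T}+\rho T\sqrt\gamma\Big)+\rho T\Big).$$

*Proof.* For $i\in G$ we have $\alpha^*(x^\dagger)\le\alpha_i(z_i)+\Delta\le\alpha^*(z_i)+2\Delta$, so $\|z_i-x^\dagger\|_2\le r$. Proposition 1 gives $x_t=z_{j(t)}$ with $j(t)\in G$.

By a union bound, Lemma 1(b) holds at level $\delta/M$ for all $M$ kernels simultaneously, with probability at least $1-\delta$. On this event, (9) holds with $\beta_t^{j(t)}$ and $\sigma_{t-1}^{j(t)}$. Every model is conditioned on all queries, so (1) applies to each kernel:

$$\sum_{t\le T}\sigma^{j(t)}_{t-1}(x_t)^2\le\sum_{i\in G}\sum_{t\le T}\sigma^i_{t-1}(x_t)^2\le2(1+\lambda)n\gamma.$$

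Summing (9) and applying Cauchy–Schwarz yields

$$R_T\le2\Big(\max_{i\in G}\beta_T^i+\rho\tau_T\Big)\sqrt{2(1+\lambda)n\gamma T}+2\rho T.$$

The claim follows because $\beta_T^i\le B+\nu\sqrt{2(\ln(M/\delta)+\gamma)/\lambda}$ for $i\in G$. ∎
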